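# OPTIMAL GLOBAL RATES OF CONVERGENCE FOR SOLUTIONS OF A DIFFERENTIAL EQUATION: A LOGARITHMIC GAIN FROM CURVATURE

Claude

*Autonomous unpublished manuscript*

Suppose that a bounded regression function $\theta$ of $d\ge2$ variables, of Hölder smoothness $p$, is known to solve $L\theta=0$. Here $L$ has constant real coefficients, and its principal symbol $F$ changes sign and has no repeated factor. Let $Q$ be a constant coefficient operator of order $m<p$ whose principal symbol is prime to $F$, and set $r=(p-m)/(2p+d-1)$. The optimal rate for estimating $Q\theta$ in $L^q$ norm on an interior compact set is found under regularity conditions, which require either $p>d/2$ or a known design density. For $0<q<\infty$ the rate is $n^{-r}$ if $F$ has a real linear factor, and otherwise it is the strictly faster $n^{-r}(\log n)^{r-1/2}$. For $q=\infty$ it is $(n^{-1}\log n)^r$ in both cases. The faster rate applies to the wave equation in two or more space dimensions. For normal errors, uniform design and squared loss, it is shown that the gain is available neither at a fixed point nor to linear estimators.

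**1. Discussion.** Let $\theta$ be a regression function of $d$ variables that belongs to a Hölder class of smoothness $p$. Stone (1982) proved that its derivatives of order $m$ have the optimal rate $n^{-(p-m)/(2p+d)}$ in every $L^q$ norm with $q<\infty$. He pointed out that this is also the optimal rate at a single point (Stone, 1980), and he attained it with an estimator that is linear in the responses. His Question 2 asks whether $d$ may be replaced by 1 when $\theta$ is additive. Reductions of this kind were established in Stone (1985, 1994).

When $d=2$, additivity is the equation $\partial^2\theta/\partial x_1\partial x_2=0$, which is the wave equation in rotated coordinates. Other equations also lower the dimension. The question raised here is whether the rest of Stone's picture survives: for the Hölder solutions of such an equation, is the global rate still equal to the pointwise rate, and is it still attained by linear estimators?

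The simplest comparison has $d=3$, $p=2$, a uniform design and normal errors. Consider the two equations

$$\frac{\partial^3\theta}{\partial x_1\partial x_2\partial x_3}=0\qquad\text{and}\qquad\frac{\partial^2\theta}{\partial x_3^2}=\frac{\partial^2\theta}{\partial x_1^2}+\frac{\partial^2\theta}{\partial x_2^2}.$$

The first says that there is no three-factor interaction, and the second is the wave equation. Under either one, the optimal rate for $\theta$ is $n^{-1/3}$ at a point and $(n^{-1}\log n)^{1/3}$ in the uniform norm, and the best linear estimator has $L^2$ error of order $n^{-1/3}$. For the first equation $n^{-1/3}$ is the optimal $L^2$ rate. For the second, the optimal $L^2$ rate is $n^{-1/3}(\log n)^{-1/6}$.

Informally, the reason is as follows. Each equation has about $\lambda^2$ independent solutions of frequency $\lambda$, and smoothness limits the maximum of a combination of them to $\lambda^{-p}$. For the first equation they can be placed on parallel slabs, where they do not interfere. For the second, interference cannot be avoided: a family of waves too large to be resolved by the data must have peaks about $(\log\lambda)^{1/2}$ times as high as its typical values. The Hölder condition then forces the typical values down to $\lambda^{-p}(\log\lambda)^{-1/2}$. Such peaks are familiar for sums with independent random coefficients (Salem and Zygmund, 1954). The difficulty is to produce them for every large family.

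The precise model is as follows. Let $d\ge2$, let $U\subset\mathbb R^d$ be bounded and open, and let $C\subset U$ be compact with nonempty interior. For $x\in U$ and $t$ in a bounded open interval $J$, let $h(y\mid x,t)\phi(dy)$ be a distribution with mean $t$, where $h>0$. The design points $X_1,\dots,X_n\in U$ are independent and may be nonrandom. Given the design, the responses $Y_i$ are independent with distributions $h(y\mid X_i,\theta(X_i))\phi(dy)$.

Write $[\alpha]$ for the order of a multi-index $\alpha$. Let $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Let $\Theta$ consist of the $k$ times continuously differentiable functions $\theta:U\to J$ with

$$|D^\alpha\theta(x)-D^\alpha\theta(y)|\le K_2|x-y|^\beta,\qquad x,y\in U,\quad[\alpha]=k.$$

Let $L$ and $Q$ be known differential operators with constant real coefficients, of orders $\mu\ge1$ and $m\le k$. The same letters denote the corresponding polynomials, so that $Le^{\zeta\cdot x}=L(\zeta)e^{\zeta\cdot x}$. Their homogeneous parts of highest degree are denoted by $F$ and $Q_m$. Set

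$$\Theta_L=\{\theta\in\Theta:L\theta=0\text{ on }U\text{ in the sense of distributions}\}.$$

It is assumed that $\Theta_L$ contains a constant $t_0$, as it does when $0\in J$ or $L(0)=0$.

The function to be estimated is $T(\theta)=Q\theta$, and $\|\cdot\|_q$ is the $L^q$ norm on $C$. In Stone's terminology, $\{b_n\}$ is a *lower rate of convergence* if, for some $c>0$,

$$\lim_n\inf_{\hat T_n}\sup_{\Theta_L}P_\theta(\|\hat T_n-T(\theta)\|_q\ge cb_n)=1.$$

It is *achievable* if this limit is 0 for some other $c$, and *optimal* if it has both properties.

The first condition is used only for lower rates, and the next two only for achievability.

CONDITION 1. *There are positive constants $\varepsilon_0$ and $K_1$ such that*

$$\int\frac{h(y\mid x,t)^2}{h(y\mid x,t_0)}\,\phi(dy)\le1+K_1(t-t_0)^2\quad\text{for }x\in U\text{ and }|t-t_0|\le\varepsilon_0 .$$

CONDITION 2. *There is an $a>0$ with $\sup_{x\in U,\,t\in J}\int e^{a|y-t|}h(y\mid x,t)\phi(dy)<\infty$.*

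Both conditions hold for normal responses whose variance $\sigma^2(x)$ is bounded away from zero and infinity. They also hold for Bernoulli responses when the closure of $J$ lies in $(0,1)$.

CONDITION 3. *One of the following holds.*

(i) *$p>d/2$, and Stone's design condition is satisfied: given $\gamma\in(0,1/d)$ and $c>0$ there is a $c'>0$ such that, with probability tending to one, every ball of radius $cn^{-\gamma}$ centered in $U$ contains at least $c'n^{1-\gamma d}$ design points.*

(ii) *The $X_i$ have a common known density, which is bounded away from zero on $U$.*

CONDITION 4. *The polynomial $F$ takes both signs on $\mathbb R^d$, has no repeated factor, and has no nonconstant factor in common with $Q_m$.*

The last requirement is empty when $T(\theta)=\theta$. Call $L$ *flat* if $F$ has a real linear factor, that is, if the cone $\{F=0\}$ contains a hyperplane. Otherwise call $L$ *curved*.

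EXAMPLE 1 *Flat operators.* These include all first order operators and all products of derivatives in distinct directions, such as $\partial^d/\partial x_1\cdots\partial x_d$.

EXAMPLE 2 *Curved operators.* These include all second order operators for which $F$ is an indefinite quadratic form of rank at least three. The wave, damped wave and Klein–Gordon operators in two or more space dimensions are of this kind.

Set $s=d-1$ and $r=(p-m)/(2p+s)$, so that $0<r<1/2$.

THEOREM 1. *Let Conditions 1–4 hold.*

(a) *For $q=\infty$, the optimal rate of convergence is $\{(n^{-1}\log n)^r\}$.*

(b) *For $0<q<\infty$ and $L$ flat, it is $\{n^{-r}\}$.*

(c) *For $0<q<\infty$ and $L$ curved, it is $\{n^{-r}(\log n)^{r-1/2}\}$.*

Call an estimator *linear* if it has the form $w_0(x)+\sum_iw_i(x)Y_i$, where the weights may depend on the design.

THEOREM 2. *Let Condition 4 hold, let the design be uniform on $U$, and let the errors be standard normal. Then the following minimax risks over $\Theta_L$ are of exact order $n^{-2r}$: the mean squared error at any fixed $x\in C$, among all estimators; and $E_\theta\|\hat T_n-T(\theta)\|_2^2$, among linear estimators. If $L$ is curved, the minimax value of $E_\theta\|\hat T_n-T(\theta)\|_2^2$ among all estimators is of exact order $n^{-2r}(\log n)^{2r-1}$.*

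The replacement of $d$ by $d-1$ is not the new point. Regression under differential constraints is treated by Juditsky and Nemirovski (2009) and Doumèche, Bach, Biau and Boyer (2024). The closest result is that of Doumèche (2026), who obtains the rate of dimension $d-1$ over Sobolev classes for hyperbolic equations of order one or two with constant coefficients. What appears to be new is part (c), together with the algebraic criterion that separates it from part (b). Linear estimators are known to lose over classes of spatially inhomogeneous smoothness (Donoho and Johnstone, 1998). Here they lose over a Hölder ball intersected with a translation invariant linear space.

Lower rates are established in Section 2. Section 3 gives a linear estimator that achieves the rates in (a) and (b). The main step toward (c) is an entropy inequality for bounded trigonometric polynomials, Theorem 3 in Section 4. It is converted into an estimator in Section 5. Three questions are left open.

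QUESTION 1. Does Theorem 1 hold for $p\le d/2$ when the design density is unknown?

QUESTION 2. The estimator in Section 5 uses a very large number of tests. Can the rate in (c) be achieved in polynomial time?

QUESTION 3. What is the power of the logarithm for systems of equations, or when $F$ has repeated factors?

Unnumbered constants $K$ and $c$ may change from line to line. They may depend on $q$ and on the fixed ingredients of the model, but not on $n$, $\theta$ or the running parameters of a construction. The probability inequalities used by name can be found in Boucheron, Lugosi and Massart (2013).

**2. Lower rates of convergence.** All three lower rates will be derived from one lemma.

LEMMA 1. *Let $\gamma_n\to\infty$. Suppose that for large $n$ there is a distribution $\pi$ on smooth functions $g$ such that*

$$\pi(t_0+g\in\Theta_L\text{ and }\textstyle\sup_U|g|\le\varepsilon_0)\ge3/4,\tag{2.1}$$

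$$n\int g(x)^2\,\pi(dg)\le\gamma_n\quad\text{for }x\in U,\tag{2.2}$$

$$\pi(\|T-Qg\|_q<b_n)\le e^{-9K_1\gamma_n}\quad\text{for every Borel function }T\text{ on }C.\tag{2.3}$$

*Then $\{b_n\}$ is a lower rate of convergence.*

PROOF. Let $\mathcal G$ be the set of $g$ that have the property in (2.1) and satisfy $\sum_iEg(X_i)^2\le4\gamma_n$. Then $\pi(\mathcal G)\ge1/2$. For $g\in\mathcal G$, Chebyshev's inequality shows that the event $B_g=\{\sum_ig(X_i)^2\le8\gamma_n\}$ has probability at least $1-\varepsilon_0^2/(4\gamma_n)$.

Given an estimator, put $A_g=\{\|\hat T_n-T(t_0+g)\|_q<b_n\}$. By (2.3) and Fubini's theorem, some $g\in\mathcal G$ has $P_{t_0}(A_g)\le2e^{-9K_1\gamma_n}$. By Condition 1 and the Schwarz inequality,

$$P_{t_0+g}(A_g\cap B_g)^2\le e^{8K_1\gamma_n}P_{t_0}(A_g)\le2e^{-K_1\gamma_n}.$$

Thus $P_{t_0+g}(A_g)\to0$, uniformly over estimators. ∎

The distributions $\pi$ will be built from plane waves. Gaussian priors of this type are used by Härkönen, Lange-Hegermann and Raiţă (2023).

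Since $F$ changes sign, its real zero set has dimension $d-1$. If $F(v)\ne0$, Condition 4 makes $F$ prime to $Q_m\,(v\cdot\nabla F)$, so the common real zeros of these two polynomials have dimension at most $d-2$. After relabeling the coordinates, there is therefore a unit vector $\xi^0$ with

$$F(\xi^0)=0,\qquad\partial_dF(\xi^0)\ne0,\qquad Q_m(\xi^0)\ne0.$$

If $L$ is flat, choose $\xi^0$ on a hyperplane contained in $\{F=0\}$.

Write $x=(x',x_d)$. The expression $(\mathrm i\lambda)^{-\mu}L(\mathrm i\lambda(\omega,z))$ is a polynomial in $(\omega,z,1/\lambda)$ that reduces to $F(\omega,z)$ when $1/\lambda=0$. By the implicit function theorem there is a small ball $B\subset\mathbb R^s$ about $(\xi^0)'$ on which, for large $\lambda$, the equation $L(\mathrm i\zeta)=0$ has a solution

$$\zeta(\omega)=(\lambda\omega,\ \lambda\sigma(\omega)+\sigma_\lambda(\omega)).$$

Here $\sigma$ is real and smooth, and the complex function $\sigma_\lambda$ and its derivatives are bounded uniformly in $\lambda$. The same bounds hold for $\lambda^m/Q(\mathrm i\zeta(\omega))$. Let $\psi$ be a smooth probability density supported in $B$, and set

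$$v_\omega(x)=\frac{\lambda^me^{\mathrm i\zeta(\omega)\cdot x}}{Q(\mathrm i\zeta(\omega))},\qquad W=\operatorname{Re}\int\psi(\omega)v_\omega\,d\omega .$$

These functions are annihilated by $L$. Also $Qv_\omega=\lambda^me^{\mathrm i\zeta(\omega)\cdot x}$ and $QW(0)=\lambda^m$. On any fixed slab $|x_d|\le R$, the modulus of $e^{\mathrm i\zeta(\omega)\cdot x}$ lies between two positive constants, and $|D^\alpha v_\omega|\le K\lambda^{[\alpha]}$. Plancherel's theorem in $x'$ gives

$$\int_{|x_d|\le R}\{W^2+\lambda^{-2m}(QW)^2\}\,dx\le K\lambda^{-s}.\tag{2.4}$$

Below, $a$ is a small positive constant on which $K$ and $c$ do not depend. For $a$ small and $\lambda$ large, a real solution $g$ has the property in (2.1) whenever

$$|D^\alpha g|\le Ka\lambda^{[\alpha]-p}\quad\text{for }[\alpha]\le k+1\tag{2.5}$$

on a fixed ball containing $U$.

Consider first $q=\infty$. Let $\lambda=(n/\log n)^{1/(2p+s)}$ and $g=a\lambda^{-p}W(\cdot-y)$, where $y$ is uniform on $C$. Then (2.5) holds, and (2.4) gives (2.2) with $\gamma_n=Ka^2\log n$. Let $b_n=a\lambda^{m-p}/4$. If two values $y_1$ and $y$ both give $\|T-Qg\|_\infty<b_n$, evaluation at $y_1$ shows that $|QW(y_1-y)|\ge\lambda^m/2$. By (2.4), the probability in (2.3) is thus at most $K\lambda^{-s}$. So (2.3) holds for small $a$, and the rate in (a) is a lower rate.

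Next let $0<q<\infty$, and keep the same $\lambda$. Set

$$g=an^{-1/2}\operatorname{Re}\sum_{\omega\in B\cap\lambda^{-1}\mathbb Z^s}Z_\omega v_\omega,$$

where the real and imaginary parts of the $Z_\omega$ are independent standard normal variables. Then (2.2) holds with $\gamma_n=Ka^2\lambda^s$. Each $D^\alpha g(x)$ is normal with standard deviation at most $Ka\lambda^{[\alpha]-p}(\log n)^{-1/2}$. Hence, with probability tending to one, (2.5) holds on a grid of mesh $\lambda^{-1-s}$ and $\max|Z_\omega|\le K(\log n)^{1/2}$. The second bound limits the variation of $D^\alpha g$ over a grid cell to $Ka\lambda^{[\alpha]}(n^{-1}\log n)^{1/2}$. This gives (2.5) everywhere, and hence (2.1).

To verify (2.3), put $A=a\lambda^m(\lambda^s/n)^{1/2}=an^{-r}(\log n)^{r-1/2}$ and

$$\Psi=\int_C\min(|T-Qg|/A,\,1)\,dx.$$

Since $Qg(x)$ is normal with standard deviation at least $cA$, there is a $c_1>0$, independent of $a$, $T$ and $n$, such that $E\Psi\ge2c_1$. By Parseval's identity in $x'$, $\Psi$ is a Lipschitz function of $(Z_\omega)$ with constant $K\lambda^{-s/2}$. Gaussian concentration yields

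$$\pi(\Psi<c_1)\le\exp(-c\lambda^s).\tag{2.6}$$

If $\Psi\ge c_1$, then $|T-Qg|\ge cA$ on a set of measure at least $c$, and so $\|T-Qg\|_q\ge cA$. Therefore (2.3) holds with $b_n=cA$ when $a$ is small. The rate in (c) is a lower rate.

Suppose now that $L$ is flat, and place the origin in the interior of $C$. In this case $\sigma(\omega)=u\cdot\omega$ for some $u\in\mathbb R^s$. Integration by parts in $\omega$ gives

$$|D^\alpha W(x)|\le K\lambda^{[\alpha]}(1+\lambda|x'+x_du|)^{-d},\qquad|x_d|\le R.\tag{2.7}$$

Let $\lambda=n^{1/(2p+s)}$ and $A=a\lambda^{m-p}=an^{-r}$. With independent symmetric signs $\epsilon_j$, set

$$g(x)=a\lambda^{-p}\sum_{j\in\mathbb Z^s,\ |j|\le\lambda}\epsilon_jW(x'-j/\lambda,\,x_d).$$

By (2.7), both (2.5) and (2.2) hold, with $\gamma_n=Ka^2\lambda^s$. Moreover $QW(x)\ge\lambda^m/2$ when $|x_d|\le c$ and $\lambda|x'+x_du|\le c$. Thus, for $x$ in a subset of $C$ of measure at least $c$, reversing a suitable sign changes $Qg(x)$ by at least $A$. Again $E\Psi\ge2c_1$ for some $c_1>0$ independent of $a$, $T$ and $n$. By (2.7), reversing any one sign changes $\Psi$ by at most $K\lambda^{-s}$. The bounded differences inequality now gives (2.6), so the rate in (b) is a lower rate.

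There remain the first two lower bounds in Theorem 2. For any $L$ satisfying Condition 4, let $\lambda=n^{1/(2p+s)}$ and $g_x=a\lambda^{-p}W(\cdot-x)$. Then $Qg_x(x)=an^{-r}$, and $E\sum_ig_x(X_i)^2\le Ka^2$ by (2.4). Testing $t_0$ against $t_0+g_x$ gives the pointwise bound.

The bound for linear estimators uses an averaging argument in the spirit of Donoho, Liu and MacGibbon (1990). Let $\mathcal R$ be the maximum risk of a linear estimator, and put $b(x;g)=\sum_iw_i(x)g(X_i)-Qg(x)$. If $t_0\pm g\in\Theta_L$, averaging the two risks gives

$$E\int_C\Big\{b(x;g)^2+\sum_{i\ge1}w_i(x)^2\Big\}dx\le\mathcal R.$$

Apply this to the real and imaginary parts of $a\lambda^{-p}v_\omega$. Each $g_x$ is an average of these functions with bounded coefficients, because $v_\omega(\cdot-x)=e^{-\mathrm i\zeta(\omega)\cdot x}v_\omega$. Hence $E\int_Cb(x;g_x)^2dx\le K\mathcal R$. Finally,

$$an^{-r}\le|b(x;g_x)|+\Big\{\sum_{i\ge1}w_i(x)^2\Big\}^{1/2}\Big\{\sum_ig_x(X_i)^2\Big\}^{1/2}.$$

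Taking expectations and integrating over $C$ gives $n^{-r}\le K\mathcal R^{1/2}$.

**3. Achievability by linear estimators.** By covering $C$ with finitely many small cubes and rescaling, it suffices to treat $C=[-1,1]^d$ with $[-4,4]^d\subset U$. Identify $[-\pi,\pi]^d$ with the torus. From here on, $dx$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to normalized Lebesgue measure on the torus, and $\hat f(\xi)$, $\xi\in\mathbb Z^d$, are Fourier coefficients.

Fix a smooth function $\chi$ that equals 1 on $[-2,2]^d$ and is supported in $[-3,3]^d$. Since $J$ is bounded, the functions $\chi\theta$ have uniformly bounded Hölder norms of order $p$. Let $a(D/\lambda)$ be the operator that multiplies $\hat f(\xi)$ by $a(\xi/\lambda)$. If $a$ is supported in $\{1/4\le|\xi|\le4\}$, its convolution kernel has vanishing moments, and Taylor's formula gives

$$\|a(D/\lambda)(\chi\theta)\|_\infty\le K\lambda^{-p}\max_{[\alpha]\le k+d+2}\sup|D^\alpha a|.\tag{3.1}$$

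Let $a_0$ be smooth, real and even, with $a_0=1$ for $|\xi|\le1$ and $a_0=0$ for $|\xi|\ge2$. Set $S_\lambda=a_0(D/\lambda)$ and $\Delta_\lambda=S_\lambda-S_{\lambda/2}$. For $\lambda\ge1$,

$$Q(\chi\theta)=QS_\lambda(\chi\theta)+\sum_{j\ge1}Q\Delta_{2^j\lambda}(\chi\theta),\qquad\|Q\Delta_\lambda(\chi\theta)\|_\infty\le K\lambda^{m-p}.\tag{3.2}$$

The data will be used only through the following lemma. Under Condition 3(i), probabilities and expectations in this section and in Section 5 are conditional on the design, which is restricted to an event of probability tending to one. Under Condition 3(ii) they are unconditional.

LEMMA 2. *There are statistics $\hat I(f)=\sum_iw_i(f)Y_i$, linear in the bounded function $f$, whose summands $Z_i$ are independent and satisfy*

$$|E_\theta\hat I(f)-\langle f,\theta\rangle|\le Kn^{-1/2}\|f\|_2,\qquad\sum_iE_\theta|Z_i-E_\theta Z_i|^j\le j!K^jn^{1-j}\|f\|_2^2\|f\|_\infty^{j-2}$$

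*for $j\ge2$. In particular, for $u\ge1$,*

$$P_\theta\big(|\hat I(f)-\langle f,\theta\rangle|>K\{\|f\|_2(u/n)^{1/2}+\|f\|_\infty u/n\}\big)\le2e^{-u}.\tag{3.3}$$

PROOF. If the design has a known density $\varrho$, extend $f$ by zero outside $[-\pi,\pi]^d$ and take $w_i(f)=f(X_i)/\{n(2\pi)^d\varrho(X_i)\}$. This estimator is unbiased, and the moment bound follows from Condition 2 and the boundedness of $J$.

Under Condition 3(i), divide $[-\pi,\pi]^d$ into cubes of side $\delta$, of order $n^{-1/(2p)}$. In each cube place a scaled copy of a fixed set of interior interpolation nodes for polynomials of degree $k$. Surround the nodes by disjoint balls of radius $c\delta$. With probability tending to one, every ball contains at least $c'n\delta^d$ design points.

On each cube, let $\tilde\theta$ be the polynomial of degree $k$ whose average over the design points in each ball equals the average response there. For small $c$ this linear system is a small perturbation of the interpolation system, so it is uniformly invertible. Hence $|E_\theta\tilde\theta-\theta|\le K\delta^p\le Kn^{-1/2}$.

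Take $\hat I(f)=\langle f,\tilde\theta\rangle$. If $X_i$ lies in a ball with $N'$ design points, then $|w_i(f)|$ is at most $K/N'$ times the integral of $|f|$ over the cube. Consequently $\sum_iw_i(f)^2\le K\|f\|_2^2/n$ and $\max_i|w_i(f)|\le K\|f\|_\infty/n$, which give the moment bound. In both cases (3.3) is Bernstein's inequality. ∎

The equation $L\theta=0$ confines the Fourier coefficients of $\chi\theta$ to a thin set. The next two lemmas express this by arguments that are standard for constant coefficient operators (compare Hörmander, 1983, Chapter 11). Put $\Gamma(\xi)=L(\mathrm i\xi)$ and

$$w(\xi)=1+|\Gamma(\xi)|\Big/\sum_{\alpha\ne0}|D^\alpha\Gamma(\xi)|.$$

The denominator never vanishes, and $w$ is even.

LEMMA 3. *For each positive integer $M$ there are functions $c_\alpha$ on $\mathbb Z^d$, with $|c_\alpha|\le K_Mw^{-M}$, such that*

$$\widehat{\psi g}(\xi)=\sum_{[\alpha]\le M\mu}c_\alpha(\xi)\,\widehat{(D^\alpha\psi)g}(\xi)$$

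*for every smooth $\psi$ supported in $[-3,3]^d$ and every continuous solution $g$ of $Lg=0$ on $U$.*

PROOF. Testing the equation against $\psi e^{-\mathrm i\xi\cdot x}$ gives

$$\sum_\alpha\frac{(-1)^{[\alpha]}}{\alpha!}(D^\alpha L)(\mathrm i\xi)\,\widehat{(D^\alpha\psi)g}(\xi)=0.$$

If $w(\xi)\ge2$, solve for the term with $\alpha=0$. Otherwise use the trivial identity. This proves the case $M=1$, and iteration proves the rest. ∎

LEMMA 4. *There is a finite set $\mathcal V\subset\mathbb Z^d$, on which $F\ne0$, with the following property. For each $\tau\ge1$, the set $\{\xi\in\mathbb Z^d:w(\xi)\le\tau\}$ is a union of sets $\Lambda_v$, $v\in\mathcal V$, where $\Lambda_v$ has at most $K\tau$ points on any line parallel to $v$. Hence it has at most $K\tau R^s$ points in any ball of radius $R\ge1$, and*

$$\sum_{|\xi|\le2\lambda}w(\xi)^{-2}\le K\lambda^s.\tag{3.4}$$

PROOF. Choose $\mathcal V$ in $\mathbb Z^d\cap\{F\ne0\}$ so that no nonzero polynomial of degree at most $\mu$ vanishes on it. By equivalence of norms on such polynomials, to each $\xi$ there corresponds a $v\in\mathcal V$ with

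$$|\Gamma(\xi+v)-\Gamma(\xi)|\ge c\sum_{\alpha\ne0}|D^\alpha\Gamma(\xi)|\ge c|\Gamma(\xi)|/w(\xi).$$

If $w(\xi)\le\tau$, assign $\xi$ to this $\Lambda_v$. If all $\mu$ roots of $t\mapsto\Gamma(\xi+tv)$ have modulus at least $\rho\ge1$, the left side is at most $2^\mu|\Gamma(\xi)|/\rho$. So some root has modulus at most $K\tau$. On a line $\xi_0+tv$, the points of $\Lambda_v$ therefore have $t$ within $K\tau$ of one of $\mu$ fixed complex numbers. This proves the first assertion.

The projection of $\mathbb Z^d$ on $v^\perp$ is a lattice of rank $s$, which gives the second assertion. Summing over $\tau=1,2,4,\dots$ gives (3.4). ∎

By Lemma 3 with $M=2$, $QS_\lambda(\chi\theta)(x)=\langle\kappa_x,\theta\rangle$ for $\theta\in\Theta_L$, where

$$\kappa_x(y)=\operatorname{Re}\sum_\alpha D^\alpha\chi(y)\sum_\xi c_\alpha(\xi)Q(\mathrm i\xi)a_0(\xi/\lambda)e^{\mathrm i\xi\cdot(x-y)}.$$

By (3.4) and Parseval's identity,

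$$\|\kappa_x\|_\infty\le K\lambda^{m+s},\qquad\|\kappa_x\|_2\le K\lambda^{m+s/2},\qquad\Big\|\int f(x)\kappa_x\,dx\Big\|_2\le K\lambda^m\|f\|_2.\tag{3.5}$$

Define the linear estimator $\tilde T_\lambda(x)=\hat I(\kappa_x)$. Let $\lambda$ be either $n^{1/(2p+s)}$ or $(n/\log n)^{1/(2p+s)}$, and put $b=\lambda^m(\lambda^s/n)^{1/2}$. It will be shown that, with probability tending to one uniformly over $\Theta_L$,

$$\|\tilde T_\lambda-QS_\lambda(\chi\theta)\|_q\le\begin{cases}Kb,&q<\infty,\\Kb(\log n)^{1/2},&q=\infty.\end{cases}\tag{3.6}$$

For finite $q$ it is enough to consider even integers. By Lemma 2 and (3.5), the bias and the standard deviation of $\tilde T_\lambda(x)$, as an estimator of $QS_\lambda(\chi\theta)(x)$, are at most $Kb$. Set $Z=(\tilde T_\lambda-E_\theta\tilde T_\lambda)/b$. Its joint cumulants of order $j\ge3$ are $O((\lambda^s/n)^{j/2-1})=o(1)$. Its covariance $\Sigma(x,y)$ is bounded, and by the last part of (3.5) it has operator norm at most $K\lambda^{-s}$. Thus $\iint\Sigma^2\le K\lambda^{-s}$.

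Expressing moments by cumulants gives $E_\theta Z(x)^q\le K$ and

$$|\operatorname{cov}_\theta(Z(x)^q,Z(y)^q)|\le K|\Sigma(x,y)|+o(1).$$

Hence $\int Z^q$ has bounded mean and variance tending to zero, which proves (3.6) for finite $q$.

For $q=\infty$, the function in (3.6) is a trigonometric polynomial of degree at most $2\lambda$. Its maximum modulus is at most twice its maximum on a grid of $K\lambda^d$ points. Apply (3.3) at these points with $u=(d+1)\log n$.

By (3.2) and (3.6), the first choice of $\lambda$ achieves $n^{-r}$ for finite $q$, and the second achieves $(n^{-1}\log n)^r$ for $q=\infty$. This proves parts (a) and (b) of Theorem 1. The bias and variance bounds also prove the first two upper bounds in Theorem 2.

**4. An entropy inequality.** Let $\Lambda\subset\mathbb Z^d$ be finite, nonempty and symmetric. Let $\nu:\Lambda\to(0,1]$ be even, and set $N=\sum_\Lambda\nu(\xi)$. Let $H$ be the Euclidean space of real trigonometric polynomials with frequencies in $\Lambda$, normed by

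$$|u|_H^2=\sum_\Lambda|\hat u(\xi)|^2/\nu(\xi).$$

Let $\|f\|_*=\inf\{a>0:\int e^{|f|/a}dx\le2\}$ be the exponential Orlicz norm. It is assumed throughout this section that, for some $\ell>0$,

$$\#\{(\xi_1,\xi_2,\xi_3)\in\Lambda^3:\xi_1+\xi_2+\xi_3=\zeta\}\le N^2e^{-\ell}\quad\text{for all }\zeta\in\mathbb Z^d.\tag{4.1}$$

Hypotheses that limit the number of such representations go back at least to Rudin (1960).

THEOREM 3. *There are positive absolute constants $K_0$ and $c_0$ with the following property. Let (4.1) hold, let $K_0\le R\le\ell^{1/2}$, and put $\varepsilon=R\ell^{-1/2}$. Then for every $\rho>0$ the set*

$$\{u\in H:\|u\|_\infty\le1,\ |u|_H\le\rho\varepsilon\}\tag{4.2}$$

*can be covered by at most $\exp(2+\rho^2Ne^{-c_0R^2})$ balls of radius $K_0\varepsilon$ in the norm $\|\cdot\|_*$.*

The proof places a prior on (4.2) and adds Gaussian noise. By (4.1), the posterior mean at a typical point is almost affine in the observation at that point. This forces the posterior law there to be almost normal, and a bounded variable can be almost normal only if it is concentrated.

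That an almost linear posterior mean implies approximate normality is a known principle; see Calmon, Polyanskiy and Wu (2018). The following lemma supplies the quantitative form needed here.

LEMMA 5. *Let $0<\varepsilon,\delta\le1$. Let $X$ be a random variable with $|X|\le1$, and put $S(\tau)=Ee^{\tau X}\,Ee^{-\tau X}$. If*

$$|\log S(2\tau)-4\log S(\tau)|\le(\delta/2)^{700/\varepsilon^2}\quad\text{for }|\tau|\le\delta/\varepsilon^2,$$

*then $E\exp(|X-EX|/\varepsilon)\le30$.*

PROOF. Set $b=\varepsilon^{-2}$, $j=\lceil200b\rceil$ and $f(\tau)=S(\tau)^4-S(2\tau)$. Let $f_j$ be the Taylor polynomial of $f$ of degree $j-1$. Since $f$ is a difference of moment generating functions of variables bounded by 8,

$$|f(\tau)-f_j(\tau)|\le\frac{2(8|\tau|)^je^{8|\tau|}}{j!}\le2\Big(\frac{|\tau|}{8b}\Big)^j,\qquad|\tau|\le b.$$

For $|\tau|\le\delta b$ the hypothesis gives $|f(\tau)|\le e^{8b}(\delta/2)^{700b}\le(\delta/8)^j$, and so $|f_j(\tau)|\le3(\delta/8)^j$. By the extremal property of the Chebyshev polynomials, the maximum of $|f_j|$ on $[-b,b]$ is at most $(2/\delta)^j$ times its maximum on $[-\delta b,\delta b]$. It follows that $|f|\le1/2$ on $[-b,b]$. Since $S\ge1$,

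$$S(2\tau)/2\ge\{S(\tau)/2\}^4,\qquad|\tau|\le b.$$

Choose the integer $i\ge0$ with $1/\varepsilon\le2^i<2/\varepsilon$. Iterating $i$ times from $\tau=1/\varepsilon$ gives

$$\{S(1/\varepsilon)/2\}^{4^i}\le S(2^i/\varepsilon)\le\exp(2\cdot4^i).$$

Hence $S(1/\varepsilon)\le2e^2$. By Jensen's inequality, $E\exp\{\pm(X-EX)/\varepsilon\}\le S(1/\varepsilon)$, and $4e^2<30$. ∎

Let $e_x$ be the unit vector in $H$ for which $u(x)=N^{1/2}(u,e_x)_H$. Let $G$ be a standard normal vector in $H$. Sums over $b$ and $b'$ below run over an orthonormal basis of $H$.

LEMMA 6. *Let $M:H\to H$ be smooth and bounded, with bounded derivative. Let $\operatorname{dist}(x)$ be the distance in mean square from $M(G)(x)$ to the square integrable functions of $G$ that are affine on every line parallel to $e_x$. Then*

$$\int\operatorname{dist}(x)^2\,dx\le e^{-\ell/2}\,E\sum_b\|\partial_bM(G)\|_2^2 .$$

PROOF. First let $B:H\times H\to H$ be bilinear. Complexify, and use the orthonormal basis $b_\xi(y)=\nu(\xi)^{1/2}e^{\mathrm i\xi\cdot y}$. If $B_{\xi_1\xi_2\xi_3}$ is the Fourier coefficient of $B(b_{\xi_1},b_{\xi_2})$ at $\xi_3$, then

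$$B(e_x,e_x)(x)=N^{-1}\sum\{\nu(\xi_1)\nu(\xi_2)\}^{1/2}B_{\xi_1\xi_2\xi_3}\,e^{\mathrm i(\xi_3-\xi_1-\xi_2)\cdot x}.$$

By Parseval's identity, the Schwarz inequality and (4.1),

$$\int\{B(e_x,e_x)(x)\}^2dx\le e^{-\ell}\sum_{b,b'}\|B(b,b')\|_2^2.\tag{4.3}$$

Now write $M=\sum_jM_j$, where $M_j$ collects the Hermite polynomials of total degree $j$, and put $m_j=E\|M_j(G)\|_2^2$. Then

$$E\sum_b\|\partial_bM(G)\|_2^2=\sum_jjm_j,\qquad E\sum_{b,b'}\|\partial_b\partial_{b'}M_j(G)\|_2^2=j(j-1)m_j.$$

For fixed $x$, use orthonormal coordinates in which $e_x$ is the first axis. Then $\operatorname{dist}(x)^2$ is the sum of the squared normalized Hermite coefficients of $M(G)(x)$ whose degree in the first coordinate is at least two. The contribution of $M_j$ is at most $E\{M_j(G)(x)\}^2$. It is also at most $E\{\partial_{e_x}^2M_j(G)(x)\}^2$. Integrate over $x$, and apply (4.3) to the second derivative of $M_j$. The integrated contribution is at most

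$$\min(1,\,j^2e^{-\ell})\,m_j\le e^{-\ell/2}jm_j.$$

Summing over $j$ completes the proof. ∎

PROOF OF THEOREM 3. Take $c_0=10^{-5}$ and let $K_0$ be large. Since $\ell\ge K_0^2$, $\ell$ is large too. In this proof $K$ is an absolute constant. It suffices to bound the size of a finite subset $\mathcal U$ of (4.2) whose points are more than $K_0\varepsilon$ apart in $\|\cdot\|_*$.

Let $u$ be uniform on $\mathcal U$, and let $V_t=tu+B_t$, where $B_t$ is an independent standard Brownian motion in $H$. Given the path up to time $t$, with $V_t=y$, the posterior distribution of $u$ is

$$\pi_{t,y}(u')\propto\exp\{(y,u')_H-t|u'|_H^2/2\}.$$

Let $M_t(y)$ be its mean. For each $x$, the process $M_t(V_t)(x)$ is a martingale bounded by 1. By Itô's formula its quadratic variation has derivative $\sum_b\{\partial_bM_t(V_t)(x)\}^2$. Therefore

$$\int_0^\infty E\sum_b\|\partial_bM_t(V_t)\|_2^2\,dt\le1 .$$

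Put $\delta=e^{-c_0R^2}$ and $t_1=64N\delta^2/(\varepsilon^4\ell)$. There is a $t\in[t_1,2t_1]$, fixed from now on, such that

$$tE\sum_b\|\partial_bM_t(V_t)\|_2^2\le2.\tag{4.4}$$

This way of selecting the noise level is borrowed from stochastic localization (Eldan, 2020). Set $a=(t/N)^{1/2}$. Then $a\ell^{1/2}/8\ge\delta/\varepsilon^2$ and $a\le12\ell^{1/2}$.

Let $x$ be uniform on the torus and independent of $(u,B_t)$. Write $B_t=t^{1/2}(G'+Ze_x)$ with $G'\perp e_x$, so that $Z$ is standard normal and independent of $(u,G',x)$. Let $\mathcal K$ be the cumulant generating function of $u'(x)$ under $\pi_{t,y'}$, where $y'=tu+t^{1/2}G'$. Moving $y'$ by $t^{1/2}ze_x$ tilts the posterior by $\exp\{az\,u'(x)\}$, so

$$M_t(y'+t^{1/2}ze_x)(x)=\mathcal K'(az).$$

Let $\Delta$ be the distance from $z\mapsto\mathcal K'(az)$ to the affine functions, in $L^2$ of the standard normal law. Apply Lemma 6, for each $u$, to $G\mapsto M_t(tu+t^{1/2}G)$. With (4.4) this gives $E\Delta^2\le2e^{-\ell/2}$. Hence the event

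$$\mathcal A=\{\Delta\le e^{-\ell/8},\ |Z|\le\ell^{1/2}/4\}$$

has probability at least $1-4e^{-\ell/32}$.

On $\mathcal A$, integrate the affine approximation within $|z|\le\ell^{1/2}/2$, where the normal density is at least $(2\pi)^{-1/2}e^{-\ell/8}$. By the Schwarz inequality, $\mathcal K(\tau)$ differs from a quadratic polynomial by at most $Ka\ell^{1/4}e^{-\ell/16}$ for $|\tau|\le a\ell^{1/2}/2$.

Let $X$ have the law of $u'(x)$ under the actual posterior $\pi_{t,V_t}$. In the notation of Lemma 5,

$$\log S(\tau)=\mathcal K(aZ+\tau)+\mathcal K(aZ-\tau)-2\mathcal K(aZ).$$

For a quadratic $\mathcal K$ this would be a multiple of $\tau^2$. So on $\mathcal A$,

$$|\log S(2\tau)-4\log S(\tau)|\le K\ell^{3/4}e^{-\ell/16},\qquad|\tau|\le a\ell^{1/2}/8 .$$

For large $K_0$ the right side is less than

$$(\delta/2)^{700/\varepsilon^2}=\exp\{-700\ell(c_0+R^{-2}\log2)\}.$$

Thus Lemma 5 applies. The posterior expectation of $\exp\{|u'(x)-M_t(V_t)(x)|/\varepsilon\}$ is at most 30 on $\mathcal A$, and it is always at most $\exp(2\ell^{1/2})$. Averaging gives

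$$E\int\exp\{|u-M_t(V_t)|/\varepsilon\}\,dx\le30+4\exp(2\ell^{1/2}-\ell/32)\le32 .$$

With probability at least $1/2$ the integral is at most $2^6$, and then $\|u-M_t(V_t)\|_*\le6\varepsilon$ by Jensen's inequality. If $K_0\ge12$, it follows that $u$ can be recovered from $V_t$ with probability at least $1/2$.

The mutual information between $u$ and $V_t$ is at most $t\rho^2\varepsilon^2/2\le64\rho^2N\delta^2/R^2$. By Fano's inequality,

$$\log\#\mathcal U\le2\log2+128\rho^2N\delta^2/R^2\le2+\rho^2Ne^{-c_0R^2}.\qquad∎$$

**5. Achievability in the curved case.** Assume that $L$ is curved, and retain the conventions of Section 3. Curvature is used only in the next lemma.

Its proof relies on two published inequalities. The first is that of Łojasiewicz (Bochnak, Coste and Roy, 1998, Section 2.6): on a compact set, the absolute value of a real polynomial with nonempty zero set is at least a positive constant times some power of the distance to that zero set. The second is due to Brudnyi and Ganzburg (1973): if $f\ne0$ is a polynomial of degree at most $j$ and $B'\subset\mathbb R^s$ is a ball, then the set where $|f|\le\epsilon\sup_{B'}|f|$ occupies at most the fraction $4s\epsilon^{1/j}$ of $B'$.

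LEMMA 7. *There is an $\eta>0$ such that, for large $\lambda$, the choices*

$$\Lambda=\{\xi\in\mathbb Z^d:|\xi|\le2\lambda,\ w(\xi)\le\lambda^\eta\},\qquad\nu=w^{-2},\qquad\ell=\eta\log\lambda$$

*satisfy (4.1) and $c\lambda^s\le N\le K\lambda^s$.*

PROOF. The upper bound on $N$ is (3.4). For the lower bound, take $B$ and $\sigma$ from Section 2. At least $c\lambda^s$ lattice points lie within distance 1 of $\{(\lambda\omega,\lambda\sigma(\omega)):\omega\in B\}$. At these points $|\xi|\le2\lambda$, $|\Gamma|\le K\lambda^{\mu-1}$ and $|\partial_d\Gamma|\ge c\lambda^{\mu-1}$, so $w\le K$.

Take $\eta\le1/2$. The definition of $w$ then gives

$$|F(\xi/\lambda)|\le K\lambda^{-1/2},\qquad\xi\in\Lambda.\tag{5.1}$$

Each real irreducible factor $F_1$ of $F$ is homogeneous, and the translations that leave it unchanged form a linear subspace. This subspace has dimension at most $d-2$, since otherwise $F_1$ would be linear. Let $\mathcal Z$ be the union of these subspaces. If $F$ and $F(\cdot-z)$ have a common factor, then $F_1$ is a constant multiple of $F_2(\cdot-z)$ for two irreducible factors $F_1$ and $F_2$. The terms of highest degree show that $F_1$ is the same multiple of $F_2$. Hence $z\in\mathcal Z$.

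For $v\in\mathcal V$ and $y\in v^\perp$, let $\operatorname{Res}_v(y,z)$ be the resultant in $t$ of $F(y+tv)$ and $F(y+tv-z)$. Both have leading coefficient $F(v)\ne0$. The resultant is a polynomial of degree at most $\mu^2$, and it can vanish identically in $y$ only if $z\in\mathcal Z$. Apply the Łojasiewicz inequality to the sum of the squares of its coefficients as a polynomial in $y$. This gives a $K_3\ge1$ such that

$$\sup_{|y|\le3}|\operatorname{Res}_v(y,z)|\ge c\operatorname{dist}(z,\mathcal Z)^{K_3},\qquad|z|\le4,\quad v\in\mathcal V.\tag{5.2}$$

Set $\delta=\lambda^{-1/(4K_3)}$. To a triple counted in (4.1) attach $z=(\zeta-\xi_1)/\lambda$, which satisfies $|z|\le4$.

If $\operatorname{dist}(z,\mathcal Z)\le\delta$, then $\xi_1$ lies in one of $K\delta^{1-s}$ balls of radius $2\delta\lambda$. By Lemma 4 there are at most $K\delta\lambda^{s+\eta}$ choices of $\xi_1$, and at most $K\lambda^{s+\eta}$ choices of $\xi_2$.

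Otherwise fix $\xi_1$ and $v$, and consider the possible $\xi_2\in\Lambda_v$. By (5.1), both $F(\xi_2/\lambda)$ and $F(\xi_2/\lambda-z)=\pm F(\xi_3/\lambda)$ are $O(\lambda^{-1/2})$. The resultant is a combination of its two arguments with polynomial coefficients. Hence $|\operatorname{Res}_v(y,z)|\le K\lambda^{-1/2}$ for all $y$ within $1/\lambda$ of the projection of $\xi_2/\lambda$ on $v^\perp$. By (5.2) and the Brudnyi–Ganzburg inequality, these $y$ fill a set of measure at most $K\lambda^{-1/(4\mu^2)}$. Since the projections lie in a lattice scaled by $1/\lambda$, there are at most $K\lambda^{s-1/(4\mu^2)}$ of them. By Lemma 4, each arises from at most $K\lambda^\eta$ points $\xi_2$.

In all there are at most $K\lambda^{2s+2\eta}(\delta+\lambda^{-1/(4\mu^2)})$ triples. With $\eta=1/\{16\max(K_3,\mu^2)\}$, this is less than $N^2\lambda^{-\eta}$ for large $\lambda$. ∎

Let $\Theta'$ be the set of differences of members of $\Theta_L$. Put $A_\lambda=c_2\lambda^{p-m}Q\Delta_\lambda$, where $c_2>0$ is chosen by (3.2) so that $\|A_\lambda(\chi g)\|_\infty\le1/2$ for $g\in\Theta'$. The next lemma shows that a limited number of linear tests certify that $A_\lambda(\chi g)$ is of order $\ell^{-1/2}$ in $L^q$.

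LEMMA 8. *There is an integer $i_0$ such that, for large $\lambda$, there are finite families $\Phi_i(\lambda)$, $i_0\le i\le\ell^{1/6}$, of functions bounded by 1, with $\log\#\Phi_i(\lambda)\le\lambda^se^{-i}$ and the following property. Let $g\in\Theta'$, $f=A_\lambda(\chi g)$ and $i_1\ge i_0$. If*

$$\langle\varphi,f\rangle\le e^{-i/4}\ell^{-1/2}\quad\text{for all }\varphi\in\Phi_i(\lambda)\text{ and }i_1\le i\le\ell^{1/6},\tag{5.3}$$

*then $\|f1_C\|_q\le K_qi_1^3\ell^{-1/2}$ for every finite $q$, where $K_q$ depends only on $q$.*

PROOF. Put $\epsilon=\ell^{-1/2}$ and $C_i=[-2+1/i,\,2-1/i]^d$. Choose smooth functions $0\le\chi_i\le1$ that equal 1 on $C_i$, vanish outside $C_{i+1}$, and satisfy $|D^\alpha\chi_i|\le K_\alpha i^{2[\alpha]}$.

The first step is to approximate $\chi_if$ by a member of the space $H$ determined by Lemma 7. For smooth $\psi$ supported in $[-2,2]^d$,

$$\|A_\lambda(\psi g)-\psi f\|_\infty\le K\lambda^{-1}\sum_\xi|\hat\psi(\xi)|\,|\xi|^{p+1}.\tag{5.4}$$

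To see this, write $A_\lambda=\lambda^pa(D/\lambda)$, where $a$ is supported in $\{1/2\le|\xi|\le2\}$ and has derivatives bounded uniformly in $\lambda$. Since $\psi g=\psi\chi g$, the difference in (5.4) equals

$$\sum_\xi\hat\psi(\xi)e^{\mathrm i\xi\cdot x}\lambda^pa_\xi(D/\lambda)(\chi g),\qquad a_\xi=a(\cdot+\xi/\lambda)-a.$$

For $|\xi|\le\lambda/4$, (3.1) bounds the factor multiplying $\hat\psi(\xi)$ by $K|\xi|/\lambda$. For other $\xi$ this factor is at most $K\lambda^p\le K|\xi|^{p+1}/\lambda$. This proves (5.4). Its right side is at most $\lambda^{-1/2}$ when $\psi=D^\alpha\chi_i$, $[\alpha]\le\mu$, $i\le\ell^{1/6}$ and $\lambda$ is large.

Let $u_i\in H$ be the part of $A_\lambda(\chi_ig)$ with frequencies in $\Lambda$. By Lemma 3, each of the $O(\lambda^d)$ omitted coefficients is $O(\lambda^{p-\eta M}i^{2M\mu})$. Taking $M$ large gives

$$\|u_i-\chi_if\|_\infty\le2\lambda^{-1/2},\qquad\text{and hence}\qquad\|u_i\|_\infty\le1.\tag{5.5}$$

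Lemma 3 with $M=1$, followed by (5.4), gives

$$|u_i|_H\le K\sum_{[\alpha]\le\mu}\|A_\lambda((D^\alpha\chi_i)g)\|_2\le K\big(i^{2\mu}\|f1_{C_{i+1}}\|_2+\lambda^{-1/2}\big).\tag{5.6}$$

The second step is a downward induction on the assertion

$$\int_{C_i}(|f|-3i^3\epsilon)_+\,dx\le2e^{-i/4}\epsilon.\tag{5.7}$$

It is trivially true for $i>\ell^{1/6}$. Suppose that it holds for all indices $j\ge i$. Then for each such $j$, the subset of $C_i$ on which $|f|>4j^3\epsilon$ has measure at most $2e^{-j/4}$. Consequently

$$\|f1_{C_i}\|_q\le K_qi^3\epsilon.\tag{5.8}$$

Since $C\subset C_i$, it is enough to establish (5.7) for all $i\ge i_1$.

If (5.7) holds for all indices greater than $i$, then (5.6) and (5.8) give $|u_i|_H\le K_4i^{2\mu+3}\epsilon$. Here $K_4$ does not depend on $g$, $i_0$ or $i_1$. Thus $u_i$ belongs to the set (4.2) with $R=i$ and $\rho=K_4i^{2\mu+2}$. Let $\mathcal N_i$ be the set of centers that Theorem 3 provides for these values. It does not depend on $g$. If first $i_0\ge K_0$ and then $\lambda$ are taken large,

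$$\log\#\mathcal N_i\le2+Ki^{4\mu+4}\lambda^se^{-c_0i^2}\le\lambda^se^{-i},\qquad i_0\le i\le\ell^{1/6}.$$

Put $v=i^3\epsilon$, and let $\Phi_i(\lambda)$ consist of the functions

$$\varphi_u=1_{C_i}\operatorname{sign}(u)\,1\{|u|>2v\},\qquad u\in\mathcal N_i.$$

Choose $u\in\mathcal N_i$ with $\|u_i-u\|_*\le K_0i\epsilon$, and set $u'=\chi_if-u$. By (5.5), $\|u'\|_*\le2K_0i\epsilon$. On $C_i$, $f=u+u'$ and

$$(|f|-3v)_+\le\varphi_uf+2|u'|\,1\{|u'|>v\}.$$

Indeed, where $|u|\le2v$, $\varphi_u=0$ and $|f|-3v\le|u'|-v$. Where $|u|>2v$, $\varphi_uf\ge|f|-2|u'|$, and $\varphi_uf=|f|$ if also $|u'|\le v$.

By the bound on $\|u'\|_*$, the integral of the last term is at most $8K_0i\epsilon\exp\{-i^2/(4K_0)\}$. This is at most $e^{-i/4}\epsilon$ if $i_0$ is large. Together with (5.3), this gives (5.7) and completes the induction. ∎

The estimator can now be constructed. Set $\lambda_0=(n/\log n)^{1/(2p+s)}$ and $\lambda_j=2^j\lambda_0$. Let $j_n$ be the least integer with $2^{j_n(p-m)}\ge\log n$. For $j\le j_n$, the numbers $\ell_j=\eta\log\lambda_j$ are uniformly of order $\log n$.

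For $1\le j\le j_n$, $i_0\le i\le\ell_j^{1/6}$ and $\varphi\in\Phi_i(\lambda_j)$, put $\tilde\varphi=\chi A_{\lambda_j}^*\varphi$, where the star denotes the adjoint. Then

$$\langle\tilde\varphi,\theta\rangle=\langle\varphi,A_{\lambda_j}(\chi\theta)\rangle\qquad\text{and}\qquad\|\tilde\varphi\|_\infty\le K\lambda_j^p.$$

Apply (3.3) with $u=2\lambda_j^se^{-i}$, which lies between $n^c$ and $n$ for large $n$. A union bound shows that, with probability at least $1-1/n$,

$$|\hat I(\tilde\varphi)-\langle\tilde\varphi,\theta\rangle|\le\tau_{ij}:=K_5\,2^{j(p+s/2)}e^{-i/2}(\log n)^{-1/2}\tag{5.9}$$

simultaneously for all these $i$, $j$ and $\varphi$.

Fix a sequence in $\Theta_L$ that is dense for uniform convergence on $[-\pi,\pi]^d$. Let $\hat\theta$ be its first member that satisfies all the inequalities (5.9) with $2\tau_{ij}$ in place of $\tau_{ij}$. If there is none, let $\hat\theta=t_0$. Define

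$$\hat T_n=\tilde T_{\lambda_0}+Q(\chi\hat\theta)-QS_{\lambda_0}(\chi\hat\theta).$$

With $g=\hat\theta-\theta$, (3.2) shows that on $C$

$$\hat T_n-T(\theta)=\{\tilde T_{\lambda_0}-QS_{\lambda_0}(\chi\theta)\}+c_2^{-1}\sum_{j\ge1}\lambda_j^{m-p}A_{\lambda_j}(\chi g).\tag{5.10}$$

Suppose that (5.9) holds. Then $|\langle\varphi,A_{\lambda_j}(\chi g)\rangle|\le3\tau_{ij}$. For a suitable integer $K_6\ge i_0$, this is at most $e^{-i/4}\ell_j^{-1/2}$ whenever $i\ge K_6j$. Lemma 8 with $i_1=K_6j$ yields

$$\|1_CA_{\lambda_j}(\chi g)\|_q\le Kj^3(\log n)^{-1/2},\qquad1\le j\le j_n.$$

For $j>j_n$, use $\|A_{\lambda_j}(\chi g)\|_\infty\le1/2$. For $1\le q<\infty$, the sum in (5.10) therefore has $L^q$ norm on $C$ at most

$$K\lambda_0^{m-p}\Big\{(\log n)^{-1/2}\sum_{j\ge1}j^32^{-j(p-m)}+(\log n)^{-1}\Big\}\le K\lambda_0^{m-p}(\log n)^{-1/2}.$$

By (3.6), the first term of (5.10) obeys the same bound with probability tending to one, because

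$$\lambda_0^m(\lambda_0^s/n)^{1/2}=\lambda_0^{m-p}(\log n)^{-1/2}=n^{-r}(\log n)^{r-1/2}.$$

The case $q<1$ follows from the case $q=1$. So the rate in (c) is achievable, and Theorem 1 is proved.

Finally, in the setting of Theorem 2, the first term of (5.10) has mean square $O(n^{-2r}(\log n)^{2r-1})$. The sum in (5.10) is always bounded, and (5.9) fails with probability at most $1/n$. This gives the last upper bound in Theorem 2, and the matching lower bound follows from Theorem 1(c).

REFERENCES

BOCHNAK, J., COSTE, M. and ROY, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

CALMON, F. P., POLYANSKIY, Y. and WU, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inform. Theory* **64** 1879–1892.

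DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

DOUMÈCHE, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

DOUMÈCHE, N., BACH, F., BIAU, G. and BOYER, C. (2024). Physics-informed machine learning as a kernel method. arXiv:2402.07514.

ELDAN, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176** 737–755.

HÄRKÖNEN, M., LANGE-HEGERMANN, M. and RAIŢĂ, B. (2023). Gaussian process priors for systems of linear partial differential equations with constant coefficients. arXiv:2212.14319.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators II.* Springer, Berlin.

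JUDITSKY, A. and NEMIROVSKI, A. (2009). Nonparametric denoising signals of unknown local structure, II: Nonparametric regression estimation. arXiv:0903.0913.

RUDIN, W. (1960). Trigonometric series with gaps. *J. Math. Mech.* **9** 203–227.

SALEM, R. and ZYGMUND, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91** 245–301.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22** 118–171.
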